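# Necessary and Sufficient Conditions for Distributed Stochastic Optimization With Arbitrarily Growing Subgradients Over Random Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subgradient algorithm by which networked nodes minimize a sum of convex costs over conditionally balanced random digraphs, with noisy subgradients and with additive and multiplicative link noises. Chen, Fradkov, Fu, Fu and Li proved its almost sure convergence for linearly growing subgradients, uniformly jointly connected graphs and a unique optimal solution. For problems with a unique solution, we replace their hypotheses by four conditions that are sufficient and, under mild regularity, necessary. One further summability condition covers arbitrary solution sets. It follows that neither a growth restriction nor uniform connectivity is needed. Given a consensus gain with finite noise energy, deterministic step sizes can be designed for convex costs of any prescribed growth if and only if the weighted flow across every cut is infinite.

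## I. Introduction

### A. Related work

In distributed learning, each node often sees only noisy subgradients of its own cost and noisy copies of its neighbours' states. Link noise is usually attenuated by a second step size, the consensus gain. Srivastava and Nedić [2] proved almost sure convergence of such a scheme for bounded subgradients and i.i.d. graphs, and Reisizadeh et al. [3] gave sufficient conditions for time-varying networks. Dependent random graphs were treated in [4] for noisy averaging, and in [5] for optimization with exact links and bounded subgradients. These two papers require conditional connectivity over windows of a fixed length.

The closest result is Theorem 3.1 of Chen, Fradkov, Fu, Fu and Li [1], whose model and algorithm we adopt. It assumes linearly growing subgradients, uniform joint connectivity over windows of length $h$, and conditional moments of order $2^{\max\{h,2\}}$ for the weights. The solution set must be countable, hence by convexity a single point. The subgradient step $\alpha(k)$ and the consensus gain $c(k)$ must satisfy, among other conditions, $\alpha(k)\exp(C\sum_{t\le k}\alpha(t))=o(c(k))$ for every $C>0$. This excludes every nonsummable power law for $\alpha$, and [1] treats those only for strongly convex costs.

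For faster growth, the usual remedies change the update by expanding truncations [6], state-dependent steps [7], clipping [8] or normalization [9]. Recently, Wu, Yin and Dai [10] studied strongly convex costs on a fixed graph with exact links. They obtained rates under linear growth, showed that harmonic steps can diverge on a quartic cost, and tamed the update to handle polynomial growth.

### B. Main contribution

We leave the algorithm of [1] unchanged and determine when it converges.

**I.** We give four conditions that are necessary and sufficient for convergence on all problems with a prescribed growth and a unique solution (Theorems 3.1 and 3.2). Theorem 3.1 contains the main theorem of [1] and needs only second moments of the weights. It also covers arbitrary solution sets under a summability condition with the best possible exponent.

**II.** We characterize the networks for which proper step sizes exist (Theorem 3.3). The answer does not depend on the growth of the costs. For independent graphs it is an explicit signal-to-noise series (Corollary 3.3).

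**III.** For power-law step sizes, we find the exact region of convergence in terms of the two exponents, the decay of the links and the growth of the subgradients (Corollary 3.4).

The proof subtracts from the state the response of the mean consensus system to a bounded input. The remainder follows a subgradient iteration for an exactly penalized cost, which separates connectivity from growth.

Several ingredients are known. Exact penalties and zero-sum selections of optimal subgradients are classical, and the latter also appear in [10]. Measuring connectivity by flows across cuts comes from the consensus literature [11], [12], and Lemma B.3 adapts the sorting argument of [11], [13]. Lemma 3.3 combines the normalization of Robbins and Siegmund [14] with a comparison of Bihari type (see [15] for stochastic versions).

### C. Notations and symbols

$\mathbf 1_N$: the vector of $N$ ones; $\mathbf 1_S$: the indicator vector of $S$; $I_N$: the identity matrix; $P=I_N-\frac1N\mathbf 1_N\mathbf 1_N^T$; $\otimes$: the Kronecker product; $\|\cdot\|$: the Euclidean or spectral norm; $\|\cdot\|_F$: the Frobenius norm; $t_+=\max\{t,0\}$; $C$: a deterministic constant, independent of $k$, that may change between occurrences.

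We write $E_k=E[\,\cdot\,|\mathcal F(k-1)]$. Since the states need not have moments, conditional expectations are understood in the generalized sense: $E_kY$ is defined whenever $E_k\|Y\|<\infty$ a.s.

## II. Problem formulation

The nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, seek to solve
$$\min_{x\in\mathbb R^n}f(x)=\sum_{i=1}^Nf_i(x),\tag{1}$$
where each $f_i:\mathbb R^n\to\mathbb R$ is convex. The optimal value is $f^*$ and the solution set is $\mathcal X^*$.

At time $k$, link $(j,i)$ has a random weight $a_{ij}(k)$, possibly negative, and $a_{ii}(k)=0$. Let $\mathcal A(k)=[a_{ij}(k)]$ and $\mathcal L(k)=\operatorname{diag}(\mathcal A(k)\mathbf 1_N)-\mathcal A(k)$. With deterministic initial states and step sizes $c(k)\ge0$, $\alpha(k)>0$, the algorithm is
$$x_i(k+1)=x_i(k)+c(k)\sum_{j}a_{ij}(k)\big(y_{ji}(k)-x_i(k)\big)-\alpha(k)\tilde d_i(k),\tag{2}$$
$$y_{ji}(k)=x_j(k)+\psi_{ji}\big(x_j(k)-x_i(k)\big)\xi_{ji}(k),\tag{3}$$
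$$\tilde d_i(k)=d_i(k)+\zeta_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)).\tag{4}$$
The stacked vectors are $X(k),d(k),\xi(k),\zeta(k)$. For a filtration $\{\mathcal F(k),k\ge-1\}$, the variables $\mathcal A(k),\xi(k),\zeta(k)$ are $\mathcal F(k)$-measurable, and $d(k)$ is $\mathcal F(k-1)$-measurable.

A *growth profile* is a continuous nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$.

**Assumption 2.1.** There is a constant $C_d$ such that $\|d\|\le C_d(1+\|x\|)\varphi(\|x\|)$ for all $i$, $x$ and $d\in\partial f_i(x)$.

**Assumption 2.2.** The functions $\psi_{ji}:\mathbb R^n\to\mathbb R$ are Borel, with $|\psi_{ji}(x)|\le C_\psi(1+\|x\|)$. Conditionally on $\mathcal F(k-1)$ and $\mathcal A(k)$, the noise $\xi(k)$ has mean zero and second moment at most a constant $C_\xi$.

**Assumption 2.3.** $E_k\zeta(k)=0$ and $E_k\|\zeta(k)\|^2\le C_\zeta(1+\|X(k)\|^2)$ a.s.

**Assumption 2.4.** $\mathcal X^*\ne\emptyset$.

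**Assumption 2.5.** Almost surely, $\rho^2(k):=E_k\|\mathcal A(k)\|_F^2$ is finite, the numbers $\bar a_{ij}(k):=E_ka_{ij}(k)$ are nonnegative, and $\sum_j\bar a_{ij}(k)=\sum_j\bar a_{ji}(k)$ for all $i$.

**Remark 2.1.** The hypotheses of [1, Theorem 3.1] imply these assumptions with $\varphi\equiv1$. Every family of finite convex costs satisfies Assumption 2.1 for some $\varphi$, because subdifferentials are bounded on bounded sets. For example, in the regression problem of [1] the $L_1$ penalty may be replaced by any finite convex regularizer, such as $\|x\|_1+\|x\|^4$. The subgradient noise is unaffected by this change.

Fix the graph sequence and $\varphi$. An *admissible problem* is a choice of dimension, costs, noises and initial states satisfying Assumptions 2.1–2.4. To carry the noises, an independent uniform variable may be adjoined to the filtration at each time. This does not change $\bar a_{ij}(k)$ or $\rho(k)$. The algorithm *solves* the problem if all $x_i(k)$ converge a.s. to one random vector with values in $\mathcal X^*$.

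A *cut* is a nonempty proper subset $S\subset\mathcal V$. Put $\bar a_S(k)=\sum_{i\in S,\,j\notin S}\bar a_{ij}(k)$, and call $\sum_{j=k}^{l-1}c(j)\bar a_S(j)$ the *flow* across $S$ on $[k,l)$. Define $t_0=0$ and
$$t_{m+1}=\inf\{t>t_m:\text{ every cut has flow at least }1\text{ on }[t_m,t)\},\qquad \Lambda_m=\sum_{k=t_m}^{t_{m+1}-1}\alpha(k).$$
Thus $\Lambda_m$ is the total subgradient step taken while the network mixes once. Our conditions are the following.

- **(H1)** $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha^2(k)<\infty$.
- **(H2)** $\sum_kc^2(k)\rho^2(k)<\infty$ a.s.
- **(H3)** Almost surely, every $t_m$ is finite and $\Lambda_m\to0$.
- **(H4)** For all $\kappa>0$ and $r(0)>0$, the following sequence is bounded:
$$r(k+1)=r(k)\max\{1,\kappa\alpha(k)\varphi(r(k))\}.\tag{5}$$

For bounded $\varphi$, (H4) follows from (H1).

## III. Main results

Let $\bar{\mathcal L}(k)=E_k\mathcal L(k)$ and $M(k)=I_N-c(k)\bar{\mathcal L}(k)$. Then (2)–(4) read
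$$X(k+1)=(M(k)\otimes I_n)X(k)-\alpha(k)d(k)+\nu(k),\tag{6}$$
where, with the index $k$ omitted,
$$\nu_i=c\sum_j\big[(a_{ij}-\bar a_{ij})(x_j-x_i)+a_{ij}\psi_{ji}(x_j-x_i)\xi_{ji}\big]-\alpha\zeta_i.$$
Set $\beta(k)=c^2(k)\rho^2(k)+\alpha^2(k)$. Assumptions 2.2, 2.3 and 2.5 give
$$E_k\nu(k)=0,\qquad E_k\|\nu(k)\|^2\le C\beta(k)\big(1+\|X(k)\|^2\big).\tag{7}$$

### A. The convergence of the algorithm (2)–(4)

**Theorem 3.1.** *Let Assumptions 2.1–2.5 and Conditions (H1)–(H4) hold.*

*(i) If $\mathcal X^*$ is a single point, then the algorithm solves (1).*

*(ii) If $\sum_m\Lambda_m^2<\infty$ a.s., then the algorithm solves (1) for any $\mathcal X^*$. Moreover, $\sum_k\alpha(k)\big(f(x_i(k))-f^*\big)<\infty$ a.s. for every $i$.*

**Theorem 3.2.** *Let Assumption 2.5 hold, let $\alpha$ be nonincreasing, and let $E\sup_kc^2(k)\|\mathcal A(k)\|_F^2<\infty$. Then the algorithm solves every admissible problem with a unique solution if and only if (H1)–(H4) hold.*

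The two regularity hypotheses of Theorem 3.2 hold in the setting of [1]. The second also holds whenever the gains and weights are bounded. The necessity part is proved in Appendix C.

To prove Theorem 3.1, fix $x^*\in\mathcal X^*$ and put $X^*=\mathbf 1_N\otimes x^*$. Since $\partial f=\sum_i\partial f_i$ [16, Theorem 23.8], there are $g_i\in\partial f_i(x^*)$ with $\sum_ig_i=0$. Stack them into $g$ and define
$$W(X)=\sum_i\big[f_i(x_i)-f_i(x^*)-g_i^T(x_i-x^*)\big]+\|(P\otimes I_n)X\|.\tag{8}$$
This function is convex and nonnegative. Its zeros are exactly the points $\mathbf 1_N\otimes x$ with $x\in\mathcal X^*$.

Let $\delta(k)=(P\otimes I_n)X(k)$ and $u(k)=\delta(k)/\|\delta(k)\|$, with $u(k)=0$ if $\delta(k)=0$. Then $s(k):=d(k)-g+u(k)$ belongs to $\partial W(X(k))$. Define
$$p(0)=0,\qquad p(k+1)=(M(k)\otimes I_n)p(k)-\alpha(k)\big(g-u(k)\big),\tag{9}$$
and put $e(k)=X(k)-X^*-p(k)$ and $V(k)=1+\|e(k)\|^2$. Subtracting (9) from (6) and using $\bar{\mathcal L}(k)\mathbf 1_N=0$ gives
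$$e(k+1)=e(k)-w(k)+\nu(k),\qquad w(k):=c(k)(\bar{\mathcal L}(k)\otimes I_n)e(k)+\alpha(k)s(k).\tag{10}$$

We use three lemmas, which are proved in Appendix A.

**Lemma 3.1.** *Under Assumption 2.5, (H2) and (H3), $p(k)\to0$ a.s. If also $\sum_m\Lambda_m^2<\infty$ a.s., then $\sum_k\alpha(k)\|p(k)\|<\infty$ a.s.*

**Lemma 3.2.** *Under Assumptions 2.1–2.5 there is a constant $K\ge1$ such that, on the event $\mathcal B(k)=\{\|p(k)\|\le1,\ \beta(k)\le1\}$,*
$$E_kV(k+1)\le(1+K\beta(k))\,\Gamma_k^2\big(K\sqrt{V(k)}\big)V(k)-2\alpha(k)W(X(k))+K\alpha(k)\|p(k)\|,$$
*where $\Gamma_k(r)=\max\{1,K\alpha(k)\varphi(r)\}$.*

**Lemma 3.3.** *Let (H1), (H2) and (H4) hold. Suppose that $\eta(k)\ge0$ is finite and $\mathcal F(k-1)$-measurable, and that for all $k$*
$$E_kV(k+1)\le(1+K\beta(k))\,\Gamma_k^2\big(K\sqrt{V(k)}\big)V(k)+\eta(k)-\alpha(k)W(X(k)).\tag{11}$$
*Then, a.s. on $\{\sum_k\eta(k)<\infty\}$, $V(k)$ has a finite limit and $\sum_k\alpha(k)W(X(k))<\infty$.*

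**Proof of Theorem 3.1.** Define
$$\eta(k)=\begin{cases}\alpha(k)\big(K\|p(k)\|-W(X(k))\big)_+&\text{on }\mathcal B(k),\\ E_kV(k+1)+\alpha(k)W(X(k))&\text{otherwise.}\end{cases}$$
This is finite by (7) and (10), and (11) holds by Lemma 3.2. By (H1), (H2) and Lemma 3.1, almost surely $\sum_k\beta(k)<\infty$, $p(k)\to0$, and $\mathcal B(k)$ occurs for all large $k$.

(i) The convex function $W$ vanishes only at $X^*$. Hence
$$\inf\{W(X):\|X-X^*\|\ge\epsilon\}>0\quad\text{for every }\epsilon>0.\tag{12}$$
On the event $\{\liminf_k\|e(k)\|>0\}$ we therefore have $\liminf_kW(X(k))>0$, so $\eta(k)=0$ eventually. Lemma 3.3 then gives $\sum_k\alpha(k)W(X(k))<\infty$, which contradicts (H1). Thus $\liminf_k\|e(k)\|=0$ a.s.

Let $J(k)$ be the indicator of $\mathcal B(k)\cap\{\|e(k)\|\le1\}$, and put
$$D(k)=V(k+1)-E_kV(k+1)=2(e(k)-w(k))^T\nu(k)+\|\nu(k)\|^2-E_k\|\nu(k)\|^2.$$
When $J(k)=1$, we have $\|e(k)-w(k)\|\le C$ and $E_k\|\nu(k)\|^2\le C\beta(k)$. By Lemma B.2, $\sum_kJ(k)D(k)$ converges a.s.

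Fix a path with all these properties, and suppose that $\limsup_k\|e(k)\|>2\epsilon$ for some $\epsilon\in(0,1/2]$. There are arbitrarily large $k<l$ with
$$\|e(k)\|\le\epsilon,\qquad \epsilon<\|e(j)\|\le2\epsilon\ \ (k<j<l),\qquad\|e(l)\|>2\epsilon.$$
If $k$ is large, then $J(j)=1$ and $\Gamma_j(K\sqrt{V(j)})=1$ for $k\le j<l$. Also $\eta(k)\le K\alpha(k)$, while $\eta(j)=0$ for $k<j<l$ by (12) and $p(j)\to0$. Summing (11) gives
$$3\epsilon^2\le V(l)-V(k)\le\sum_{j=k}^{l-1}J(j)D(j)+2K\sum_{j\ge k}\beta(j)+K\alpha(k).$$
The right side tends to zero as $k\to\infty$, a contradiction. Hence $e(k)\to0$ and $X(k)\to X^*$.

(ii) By Lemma 3.1, $\sum_k\eta(k)<\infty$ a.s. Lemma 3.3 and $p(k)\to0$ show that $\|X(k)-\mathbf 1_N\otimes x^*\|$ converges a.s. On one event of probability one, this holds for all $x^*$ in a countable dense subset of $\mathcal X^*$. By the triangle inequality it then holds for all $x^*\in\mathcal X^*$.

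Lemma 3.3 also gives $\sum_k\alpha(k)W(X(k))<\infty$, so $\liminf_kW(X(k))=0$. The bounded sequence $X(k)$ therefore has a cluster point $\mathbf 1_N\otimes z^*$ with $z^*\in\mathcal X^*$. Its distance to this point converges, so the limit is zero.

Finally, the $f_j$ are Lipschitz on a ball containing the path. Hence, for a finite random $B$,
$$f(x_i(k))-f^*\le\sum_jf_j(x_j(k))-f^*+B\|\delta(k)\|\le(1+\|g\|+B)\,W(X(k)).$$
The last step uses $g^T(X(k)-X^*)=g^T\delta(k)$ and $\|\delta(k)\|\le W(X(k))$. This proves the summability claim. ∎

The next theorem says when a suitable subgradient step exists.

**Theorem 3.3.** *Let Assumption 2.5 and (H2) hold, and let $\varphi$ be any growth profile. There is a deterministic nonincreasing $\alpha$ with which the algorithm solves every admissible problem if and only if*
$$\sum_kc(k)\bar a_S(k)=\infty\quad\text{a.s. for every cut }S.\tag{13}$$

**Proof.** If such an $\alpha$ exists, Steps 1 and 3 of Appendix C give (H3), and hence (13).

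Conversely, assume (13). Put $k_1=0$ and $\ell_0=1$. Suppose that $\alpha$ is defined on $[0,k_m)$, and let $R_m$ be the value at time $k_m$ of (5) with $\kappa=r(0)=m$. Choose an integer $\ell_m\ge\max\{\ell_{m-1},\varphi(R_m)\}$ so large that, with probability at least $1-2^{-m}$, every cut has flow at least $1$ on $[k_m,k_m+\ell_m)$. Set
$$k_{m+1}=k_m+\ell_m,\qquad\alpha(k)=\frac1{m\ell_m}\quad(k_m\le k<k_{m+1}).$$
This sequence is nonincreasing and sums to $1/m$ on the $m$th block, so (H1) holds.

If $\kappa,r(0)\le m$, monotonicity gives $r(k_m)\le R_m$. Since $\kappa\alpha(k)\varphi(R_m)\le1$ for $k\ge k_m$, the sequence $r$ is constant from time $k_m$ on. This proves (H4).

All $t_j$ are finite by (13). By the Borel–Cantelli lemma, a.s. every sufficiently late block carries flow at least $1$ across every cut. For large $m$, $t_j\in[k_m,k_{m+1})$ thus implies $t_{j+1}\le k_{m+2}$. The corresponding $\Lambda_j$ sum to at most $2/m$, so their squares sum to at most $4/m^2$. Hence $\sum_j\Lambda_j^2<\infty$ a.s., and Theorem 3.1(ii) applies. ∎

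### B. Special cases

Assumption 2.5 is in force throughout this subsection. We begin with the graphs of [1]. Let $\lambda_2$ denote the second smallest eigenvalue.

**Corollary 3.1.** *Suppose that $\sup_k\rho(k)\le\rho_0$ a.s. for a constant $\rho_0$, and that for some $h\ge1$ and $\theta>0$,*
$$\lambda_2\Big(\sum_{k=mh}^{(m+1)h-1}E_{mh}\frac{\mathcal L(k)+\mathcal L^T(k)}2\Big)\ge\theta\quad\text{a.s. for all }m.$$
*Let (H1) and (H4) hold, and let $c$ be positive, nonincreasing and square summable. If $\alpha(k)=o(c(k))$, the algorithm solves every admissible problem with a unique solution. If $\sum_k\alpha^2(k)/c(k)<\infty$, it solves every admissible problem.*

**Proof.** Condition (H2) is clear, and in both cases (H1) forces $\sum_kc(k)=\infty$. For a cut $S$, the variables $Z_m=\sum_{k=mh}^{(m+1)h-1}\bar a_S(k)$ are uniformly bounded. Since $\mathbf 1_S^T\bar{\mathcal L}(k)\mathbf 1_S=\bar a_S(k)$, we have $E_{mh}Z_m\ge\theta\mathbf 1_S^TP\mathbf 1_S\ge\theta/2$.

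The series $\sum_mc((m+1)h)(Z_m-E_{mh}Z_m)$ converges a.s. by Lemma B.2. Sum over the complete windows in $[k,l)$ and use the monotonicity of $c$. This gives a finite random $B$ such that, for all cuts and all $k\le l$,
$$\sum_{j=k}^{l-1}c(j)\bar a_S(j)\ge\frac\theta{2h}\sum_{j=k}^{l-1}c(j)-B.$$
Hence all $t_m$ are finite. Some cut has flow less than $1$ on $[t_m,t_{m+1}-1)$, so $c$ sums to at most $B'=2h(1+B)/\theta+c(0)$ on $[t_m,t_{m+1})$. Consequently,
$$\Lambda_m\le B'\sup_{k\ge t_m}\frac{\alpha(k)}{c(k)},\qquad\Lambda_m^2\le B'\sum_{k=t_m}^{t_{m+1}-1}\frac{\alpha^2(k)}{c(k)},$$
the second by the Cauchy–Schwarz inequality. Apply Theorem 3.1. ∎

With $\varphi\equiv1$, this corollary contains Theorem 3.1 and Theorem 3.3(ii) of [1]. The next one requires no uniform connectivity.

**Corollary 3.2.** *Suppose that $\sup_kE\|\mathcal A(k)\|_F^2<\infty$ and that, for every cut, $k^{-1}\sum_{j<k}\bar a_S(j)$ has a positive finite limit a.s. Then (H1)–(H3) hold for $c(k)=c_0(k+1)^{-\gamma}$ and $\alpha(k)=\alpha_0/(k+1)$, whenever $c_0,\alpha_0>0$ and $1/2<\gamma<1$.*

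**Proof.** Condition (H1) is clear, and the series in (H2) has finite mean. For each $\epsilon>0$, the flow across each cut on $[k,(1+\epsilon)k)$ has order $k^{1-\gamma}$ and tends to infinity. Thus all $t_m$ are finite, $t_{m+1}/t_m\to1$, and $\Lambda_m\le\alpha_0\ln(t_{m+1}/t_m)\to0$. ∎

By the ergodic theorem, this covers irreducible positive recurrent $\{\mathcal F(k)\}$-Markov chains with bounded weights and a connected stationary mean graph. Corollary 3.1 of [1] requires uniform ergodicity.

For independent graphs we can decide whether both step sizes can be designed. Below, $0/0=0$.

**Corollary 3.3.** *Let the weights be uniformly bounded, let $\mathcal A(k)$ be independent of $\mathcal F(k-1)$, and let $\varphi$ be any growth profile. There are gains $c(k)\in[0,1]$ and a nonincreasing $\alpha$ with which the algorithm solves every admissible problem if and only if*
$$\sum_kb_S(k)=\infty\ \text{ for every cut }S,\qquad b_S(k):=\min\Big\{\bar a_S(k),\frac{\bar a_S^2(k)}{\rho^2(k)}\Big\}.$$

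**Proof.** Here $\bar a_S$ and $\rho$ are deterministic. If the step sizes exist, Theorem 3.2 gives (H2) and (13). For $c\in[0,1]$ we have $c\bar a_S\le c^2\rho^2+b_S$, so $\sum_kb_S(k)=\infty$.

Conversely, put
$$\sigma_S(k)=1+\sum_{j\le k}b_S(j),\qquad c_S(k)=\frac{\min\{1,\bar a_S(k)/\rho^2(k)\}}{\sigma_S(k)}.$$
Then $c_S\bar a_S=b_S/\sigma_S$ and $c_S^2\rho^2\le b_S/\sigma_S^2$. By the Abel–Dini theorem, $\sum_kb_S/\sigma_S=\infty$ and $\sum_kb_S/\sigma_S^2<\infty$. Thus $c=\max_Sc_S$ satisfies (H2) and (13), and Theorem 3.3 applies. ∎

**Corollary 3.4.** *Let the weights be uniformly bounded, and let $\rho(k)$ be bounded below by a positive constant. Suppose that, for constants $b_1,b_2>0$ and $\mu\ge0$, a.s. $\bar a_S(k)\ge b_1(k+1)^{-\mu}$ for all cuts and $\bar a_{S_0}(k)\le b_2(k+1)^{-\mu}$ for a fixed cut $S_0$. Let*
$$c(k)=\frac{c_0}{(k+1)^{\gamma_1}},\qquad\alpha(k)=\frac{\alpha_0}{(k+1)^{\gamma_2}},\qquad\varphi(r)=\ln^q(\mathrm e+r),$$
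*with $c_0,\alpha_0,\gamma_1,\gamma_2>0$ and $q\ge0$. Then the algorithm solves every admissible problem with a unique solution if and only if*
$$\gamma_1>\tfrac12,\qquad\gamma_1+\mu<\gamma_2\le1,\qquad q<\gamma_2.$$

**Proof.** We apply Theorem 3.2. Conditions (H1) and (H2) mean $1/2<\gamma_2\le1$ and $\gamma_1>1/2$, which we now assume.

If $\gamma_1+\mu>1$, the total flow across $S_0$ is finite and (H3) fails. Otherwise all $t_m$ are finite, and the sum of $c(k)(k+1)^{-\mu}$ over $[t_m,t_{m+1})$ lies between $1/b_2$ and $1/b_1+c_0$. Hence (H3) holds exactly when $\gamma_2>\gamma_1+\mu$.

If $q\ge\gamma_2$, take $\kappa=\mathrm e/\alpha_0$ and $r(0)=\mathrm e$. Induction gives $r(k)\ge\mathrm e^{k+1}$, so (H4) fails.

Let $q<\gamma_2$, and suppose that a solution of (5) is unbounded. Then $\kappa\alpha(k)\varphi(r(k))>1$ for all $k$, since otherwise $r$ becomes constant. With $v(k)=\ln r(k)/(k+1)$ we have $\kappa\alpha(k)\varphi(r(k))=o(v^{\gamma_2}(k))$, so $v(k)\to\infty$. For large $k$, however, $\ln r(k+1)-\ln r(k)\le\gamma_2\ln v(k)\le v(k)$. This gives $v(k+1)\le v(k)$, a contradiction. ∎

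### C. Discussion on the assumptions

**Remark 3.1.** Link noise changes the connectivity threshold. For independent graphs as in Corollary 3.4, the infinite flow property $\sum_k\bar a_S(k)=\infty$ of [11] holds exactly when $\mu\le1$. By Corollary 3.3, proper step sizes exist exactly when $\mu\le1/2$.

**Remark 3.2.** Theorem 3.3 does not conflict with divergence examples such as [10, Proposition 7], which use power-law steps. The steps constructed here depend on $\varphi$, on $c$ and on the law of the graphs, but not on the initial states. They can be extremely small, and no practical speed is claimed for them.

**Remark 3.3.** We do not claim that $\sum_m\Lambda_m^2<\infty$ is necessary in Theorem 3.1(ii). However, it cannot be replaced by $\sum_m\Lambda_m^q<\infty$ for any $q>2$, even for Lipschitz costs on a fixed graph without noise. This is verified in Appendix D.

## IV. Conclusions

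For conditionally balanced random networks and problems with a unique solution, we have characterized almost sure convergence of the distributed stochastic subgradient algorithm. The growth of the costs restricts which step sizes work, while the network alone decides whether any do. An exact condition for general solution sets, and the removal of conditional balance, are not settled here.

## Appendix A. Proofs of the lemmas in Section III

**Proof of Lemma 3.1.** Fix a path on which (H2) and (H3) hold. Since $c(k)\rho(k)\to0$, for large $k$ the matrix $M(k)$ is doubly stochastic with diagonal entries at least $1/2$. Its off-diagonal entries are $c(k)\bar a_{ij}(k)$.

The blocks of $g-u(k)$ sum to zero. By balance, so do those of $p(k)$. Put $G=\|g\|+1$ and apply Lemma B.3 to each of the $n$ coordinates. For large $m$,
$$\|p(t_{m+1})\|\le\lambda\|p(t_m)\|+G\Lambda_m,\qquad\max_{t_m\le k\le t_{m+1}}\|p(k)\|\le\|p(t_m)\|+G\Lambda_m,$$
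where $\lambda<1$. Since $\Lambda_m\to0$, we get $p(k)\to0$.

If $\sum_m\Lambda_m^2<\infty$, the first inequality makes $\|p(t_m)\|$ square summable. By the second, the sum of $\alpha(k)\|p(k)\|$ over $[t_m,t_{m+1})$ is at most $\Lambda_m(\|p(t_m)\|+G\Lambda_m)$, which is summable in $m$. ∎

**Proof of Lemma 3.2.** We work on $\mathcal B(k)$ and omit the index $k$. Put $z=c(\bar{\mathcal L}\otimes I_n)e$, so that $w=z+\alpha s$. We have $\|X\|\le C\sqrt V$ and $\|z\|^2\le C\beta V$. By (7) and (10),
$$E_kV(k+1)\le1+\|e-w\|^2+C\beta V.\tag{A.1}$$
Assumption 2.5 makes $\bar{\mathcal L}+\bar{\mathcal L}^T$ positive semidefinite, so
$$\|e-z\|^2\le\|e\|^2+\|z\|^2.\tag{A.2}$$

Choose a constant $K_0$ such that both $\|X\|$ and $\|X^*\|+1+\|z\|+\sqrt V$ are at most $K_0\sqrt V$. Put $\phi=\varphi(K_0\sqrt V)$. By Assumption 2.1, every $s'\in\partial W(Y)$ satisfies $\|s'\|\le C(1+\|Y\|)\varphi(\|Y\|)$. Convexity and $W(X^*)=0$ give $W(Y)\le\|s'\|\|Y-X^*\|$. Hence there are constants $C_1,C_2>0$ such that
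$$\|s\|\le C_1\phi\sqrt V,\qquad W(X)\le C_1\phi V,\tag{A.3}$$
$$W(X^*+p+v)\le C_2\big(\|p\|+\|v\|+\phi\|v\|^2\big)\quad\text{whenever }\|v\|\le\|z\|+\sqrt V.\tag{A.4}$$
To check (A.4), take $Y=X^*+p+v$. If $\|v\|\le1$, then $\|s'\|\le C$. Otherwise $\|p+v\|\le2\|v\|$ and $\|s'\|\le C\phi\|v\|$.

Let $\epsilon_0=\min\{1/C_1,1/(8C_2)\}$.

*Case 1: $\alpha\phi\le\epsilon_0$.* Then $\alpha\|s\|\le\sqrt V$, so (A.4) applies to $v=w$. Using $2C_2\alpha\|w\|\le4C_2^2\alpha^2+\|w\|^2/4$, we obtain
$$\begin{aligned}2\alpha W(X^*+p+w)&\le2C_2\alpha\|p\|+4C_2^2\alpha^2+\tfrac12\|w\|^2\\&\le2C_2\alpha\|p\|+4C_2^2\alpha^2+\|z\|^2+\alpha^2\|s\|^2.\end{aligned}$$
Since $e-w=X-(X^*+p+w)$ and $s\in\partial W(X)$, this bound and (A.2) give
$$\begin{aligned}\|e-w\|^2&=\|e-z\|^2-2\alpha s^T(e-w)-\alpha^2\|s\|^2\\&\le\|e-z\|^2-2\alpha W(X)+2\alpha W(X^*+p+w)-\alpha^2\|s\|^2\\&\le\|e\|^2-2\alpha W(X)+2C_2\alpha\|p\|+C\beta V.\end{aligned}$$
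Together with (A.1) and $\Gamma_k\ge1$, this proves the claim for every sufficiently large $K$.

*Case 2: $\alpha\phi>\epsilon_0$.* By (A.1) and (A.3),
$$E_kV(k+1)+2\alpha W(X)\le C(1+\alpha\phi)^2V\le C(1+1/\epsilon_0)^2\alpha^2\phi^2V.$$
For sufficiently large $K\ge K_0$, the last expression is at most $\Gamma_k^2(K\sqrt V)V$. ∎

**Proof of Lemma 3.3.** Put $b(k)=1+K\beta(k)+\eta(k)$ and $\gamma(k)=\Gamma_k(K\sqrt{V(k)})$. Since $V(k)\ge1$, (11) gives $E_kV(k+1)\le b(k)\gamma^2(k)V(k)$. Therefore
$$Z(k)=V(k)\Big/\prod_{j<k}b(j)\gamma^2(j)$$
is a nonnegative supermartingale, and $\sup_kZ(k)<\infty$ a.s.

Fix a path on which this supremum, $\sum_k\beta(k)$ and $\sum_k\eta(k)$ are finite. Let $r$ solve (5) with $\kappa=K$ and $r^2(0)=K^2\sup_kZ(k)\prod_{j\ge0}b(j)$. Then
$$K\sqrt{V(k)}\le r(0)\prod_{j<k}\Gamma_j\big(K\sqrt{V(j)}\big),\qquad r(k)=r(0)\prod_{j<k}\Gamma_j(r(j)).$$
Each $\Gamma_j$ is nondecreasing, so induction gives $K\sqrt{V(k)}\le r(k)$. By (H4), $V$ is bounded on this path. Since $\alpha(k)\to0$, we have $\gamma(k)=1$ eventually. Thus $\sum_k[(1+K\beta(k))\gamma^2(k)-1]<\infty$, and Lemma B.1 applied to (11) finishes the proof. ∎

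## Appendix B. Supplementary lemmas

**Lemma B.1** ([14]). *Let $Y(k),a(k),b(k),q(k)$ be finite, nonnegative and $\mathcal F(k-1)$-measurable, with $E_kY(k+1)\le(1+a(k))Y(k)+b(k)-q(k)$. Then, a.s. on $\{\sum_k(a(k)+b(k))<\infty\}$, $Y(k)$ has a finite limit and $\sum_kq(k)<\infty$.*

**Lemma B.2** ([17, Chapter 2]). *Let $Y(k)$ be $\mathcal F(k)$-measurable. If $E_kY(k)=0$, then $\sum_kY(k)$ converges a.s. on $\{\sum_kE_kY^2(k)<\infty\}$. If $Y(k)\ge0$, then $\sum_kY(k)<\infty$ a.s. on $\{\sum_kE_kY(k)<\infty\}$.*

No unconditional integrability is needed in Lemma B.2, because one can stop just before the conditional series exceeds a given level.

**Lemma B.3.** *Let $M(s),\dots,M(t-1)$ be doubly stochastic with diagonal entries at least $1/2$. Suppose that $\sum_{k=s}^{t-1}\sum_{i\in S,j\notin S}M_{ij}(k)\ge1$ for every cut. Then $\|M(t-1)\cdots M(s)P\|\le\lambda:=\sqrt{1-1/(8N^3)}$.*

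**Proof.** Let $z(s)$ be a unit vector orthogonal to $\mathbf 1_N$, and let $z(k+1)=M(k)z(k)$. At each step,
$$\|z\|^2-\|Mz\|^2=\frac12\sum_{i,j,l}M_{ij}M_{il}(z_j-z_l)^2\ge\frac12\sum_{i,j}M_{ij}(z_i-z_j)^2.\tag{B.1}$$
The coordinates of $z(s)$ have range at least $N^{-1/2}$. Sorting them gives a cut $S$ for which the gap $G(k)=\min_{i\in S}z_i(k)-\max_{j\notin S}z_j(k)$ satisfies $G(s)\ge\gamma:=N^{-3/2}$.

Let $\chi(k)$ be the sum of $M_{ij}(k)|z_i(k)-z_j(k)|$ over the ordered pairs separated by $S$. Averaging within one side does not reduce the gap, so $G(k+1)\ge G(k)-\chi(k)$.

Let $\tau$ be the first time in $(s,t]$ with $G(\tau)<\gamma/2$, and put $\tau=t$ if there is none. Then $\sum_{k=s}^{\tau-1}\chi(k)\ge\gamma/2$. In the first case this follows from the decrease of the gap, and in the second from the hypothesis on the cut. For $s\le k<\tau$, the right side of (B.1) is at least $\gamma\chi(k)/4$. Summing gives $1-\|z(t)\|^2\ge\gamma^2/8$. ∎

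## Appendix C. Proof of Theorem 3.2

Sufficiency is Theorem 3.1(i). Suppose now that the algorithm solves every admissible problem with a unique solution. All test problems below have $n=1$ and solution $0$, and unspecified noises are zero. If the nodes share their cost, initial state and subgradient noise, and there is no link noise, their states remain equal and the graph plays no role.

*Step 1: (H1).* If $\sum_k\alpha(k)<\infty$, take $f_i(x)=|x|$ and a common initial state larger than this sum. The states do not tend to $0$.

If $\sum_k\alpha^2(k)=\infty$, take $f_i(x)=x^2/2$ and put $\pi(k)=\alpha(k)/\alpha(0)$. Let the common subgradient noises be independent in time, equal to $\pm1/\pi(k)$ with probability $\pi^2(k)/2$ each, and zero otherwise. By the Borel–Cantelli lemma, $|\alpha(k)\zeta_i(k)|=\alpha(0)$ infinitely often. By (2), this is incompatible with $X(k)\to0$.

*Step 2: (H2).* Fix $i\ne j$, take all costs equal to $x^2/2$, and put $\psi_{ji}\equiv1$ and $\pi(k)=\min\{1,c(k)|a_{ij}(k)|\}$. Using independent uniform variables, let $\xi_{ji}(k)=\pm1/\pi(k)$ with conditional probability $\pi^2(k)/2$ each, and let it be zero otherwise. Assumption 2.2 holds.

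Since $X(k)\to0$ and $\sup_kc(k)\|\mathcal A(k)\|_F<\infty$, (2) gives $c(k)a_{ij}(k)\xi_{ji}(k)\to0$. This term has modulus at least $1$ whenever $\xi_{ji}(k)\ne0$. Given the graph sequence, the events $\{\xi_{ji}(k)\ne0\}$ are independent with probabilities $\pi^2(k)$. Hence $\sum_k\pi^2(k)<\infty$ a.s.

Doing this for all pairs shows that $Z(k)=c^2(k)\|\mathcal A(k)\|_F^2$ is summable a.s. For $R>0$ let $\tau=\inf\{k:\sum_{l\le k}Z(l)>R\}$. Since $\{\tau\ge k\}\in\mathcal F(k-1)$,
$$E\sum_{k\le\tau}c^2(k)\rho^2(k)=E\sum_{k\le\tau}Z(k)\le R+E\sup_kZ(k)<\infty.$$
The series in (H2) is thus finite a.s. on $\{\tau=\infty\}$. Letting $R\to\infty$ proves (H2).

*Step 3: (H3), given (H1) and (H2).* For a cut $S$, take $f_i(x)=(x+g_i)^2/2$, with $g_i=1/|S|$ on $S$ and $g_i=-1/(N-|S|)$ elsewhere. Then $Y(k)=\mathbf 1_S^TX(k)$ satisfies
$$\begin{aligned}\alpha(k)(1+Y(k))={}&Y(k)-Y(k+1)-c(k)\mathbf 1_S^T\bar{\mathcal L}(k)X(k)\\&-c(k)\mathbf 1_S^T(\mathcal L(k)-\bar{\mathcal L}(k))X(k).\end{aligned}\tag{C.1}$$
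Since $X(k)\to0$, the last terms form an a.s. convergent series by (H2) and Lemma B.2. By balance,
$$\mathbf 1_S^T\bar{\mathcal L}X=\sum_{i\in S,\,j\notin S}(\bar a_{ji}x_i-\bar a_{ij}x_j).$$
Taking $X=\mathbf 1_N$ shows that the two directions of the cut have equal total weight. Therefore $|\mathbf 1_S^T\bar{\mathcal L}X|\le2\bar a_S\|X\|$.

Summing (C.1), we obtain random numbers $\epsilon(k)\to0$ such that, for all large $k$ and all $l\ge k$,
$$\sum_{j=k}^{l-1}\alpha(j)\le\epsilon(k)\Big(1+\sum_{j=k}^{l-1}c(j)\bar a_S(j)\Big).\tag{C.2}$$
There are finitely many cuts, so one sequence $\epsilon$ serves for all of them. By (H1), every cut has infinite flow, and all $t_m$ are finite. Some cut has flow less than $1$ on $[t_m,t_{m+1}-1)$. Hence (C.2) gives $\Lambda_m\le2\epsilon(t_m)+\alpha(t_{m+1}-1)\to0$.

*Step 4: (H4).* Suppose that (5) has an unbounded solution. Since $\alpha$ is nonincreasing, $\kappa\alpha(k)\varphi(r(k))>1$ for all $k$. Take the strongly convex costs
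$$f_i(x)=2\kappa\int_0^{|x|}t\varphi(t)\,dt,$$
which satisfy Assumption 2.1, and the common initial state $r(0)$. If the common state satisfies $|x(k)|\ge r(k)$, then
$$|x(k+1)|=|x(k)|\big(2\kappa\alpha(k)\varphi(|x(k)|)-1\big)\ge\kappa\alpha(k)\varphi(r(k))\,r(k)=r(k+1).$$
Thus $|x(k)|\to\infty$, a contradiction. ∎

## Appendix D. Verification of Remark 3.3

Given $q>2$, choose $\sigma\in(1,q-1)$. Take $N=n=2$, $a_{12}=a_{21}=1$, no noise, and
$$c(k)=(k+1)^{-2/3},\qquad\alpha(k)=c(k)(k+1)^{-1/(3+3\sigma)}.$$
The gain sums to at most $2$ on each $[t_m,t_{m+1})$. Hölder's inequality gives $\sum_m\Lambda_m^q\le2^{q-1}\sum_kc(k)(\alpha(k)/c(k))^q<\infty$. In particular, (H1)–(H4) hold with $\varphi\equiv1$.

Let $H(v,w)=(|v|^\sigma+|w|^\sigma)^{1/\sigma}$, $f_1=H-v-w$ and $f_2=H-v+w$. Then $\mathcal X^*=\{(v,0):v\ge0\}$. Start both nodes at $(1,0)$. By symmetry $x_1=(v,w)$ and $x_2=(v,-w)$, where, with the index $k$ omitted on the right,
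$$v(k+1)=v+\alpha\big(1-(v/H)^{\sigma-1}\big),\qquad w(k+1)=(1-2c)w+\alpha(1-\partial_wH).$$

Suppose that the states converge to a common point. Then $w(k)\to0$, and $v(k)$ increases to a finite limit at least $1$. For large $k$ we have $2c\le1$ and $w(k+1)\ge(1-2c)w+\alpha/2$.

While $w<\alpha/(8c)$, it increases by at least $\alpha/4$ per step, so it eventually reaches this level. It then stays at or above the level, because $\alpha/c$ decreases. Consequently, for some $\epsilon,\epsilon'>0$ and all large $k$,
$$v(k+1)-v(k)\ge\epsilon\alpha(k)w^\sigma(k)\ge\frac{\epsilon'}{k+1}.$$
This contradicts the boundedness of $v$. ∎

## References

[1] Y. Chen, A. L. Fradkov, K. Fu, X. Fu and T. Li, "Distributed stochastic optimization with unbounded subgradients over randomly time-varying networks," arXiv:2008.08796.

[2] K. Srivastava and A. Nedić, "Distributed asynchronous constrained stochastic optimization," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 4, 2011.

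[3] H. Reisizadeh, A. Gokhale, B. Touri and S. Mohajer, "Almost sure convergence of distributed optimization with imperfect information sharing," *Automatica*, vol. 179, art. 112391, 2025.

[4] T. Li and J. Wang, "Distributed averaging with random network graphs and noises," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[5] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," arXiv:2010.01956.

[6] J. Lei and H.-F. Chen, "Distributed stochastic approximation algorithm with expanding truncations," arXiv:1410.7180.

[7] S. Kamal, "Stabilization of stochastic approximation by step size adaptation," arXiv:1007.4689.

[8] V. V. Mai and M. Johansson, "Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness," arXiv:2102.06489.

[9] X. Li, L. Zhao, D. Zhu and A. M.-C. So, "Revisiting subgradient method: Complexity and convergence beyond Lipschitz continuity," arXiv:2305.14161.

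[10] H. Wu, C. Yin and Y. Dai, "Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods," arXiv:2612.01916.

[11] B. Touri and A. Nedić, "On ergodicity, infinite flow, and consensus in random models," *IEEE Trans. Autom. Control*, vol. 56, no. 7, 2011.

[12] S. Martin and A. Girard, "Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights," *SIAM J. Control Optim.*, vol. 51, no. 3, 2013.

[13] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

[14] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[15] S. Geiss, "Sharp convex generalizations of stochastic Gronwall inequalities," arXiv:2112.05047.

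[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
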